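# The Message Complexity of Shuffle-Private Summation in the High ε Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Harrison and Manurangsi showed that $n$ parties can sum numbers in $[0,1]$ under $(\varepsilon,\delta)$ shuffle differential privacy with the central mean squared error (MSE) $O(e^{-2\varepsilon/3})$, using $O((\varepsilon+\log(1/\delta))/\log n)$ messages each. They asked whether fewer messages suffice. We prove that the term $\varepsilon/\log n$ is necessary. For $\delta\le1/4$, any protocol with $m$ messages per party and MSE at most $c\,n^{2/3}e^{-2\varepsilon/3}$, where $c>0$ is an absolute constant, has $m\ge \varepsilon/(3\log(60n))-1$. This holds even with interaction, public coins and messages of unbounded length. The constant $1/3$ is optimal for inverse polynomial $\delta$.

We also determine the optimal error when the number of messages is bounded in expectation. Fix an integer $m\ge1$ and $\eta\in(0,1)$. For large $n$, every $\varepsilon\ge1$ and $\exp(-n^{1/10})\le\delta\le1/n$, the optimal MSE of a one-round protocol with $m+\eta$ expected messages per party is
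$$\Theta_{m,\eta}\Big(e^{-2\varepsilon/3}+\min\big\{n^{1/4-m/2}e^{-\varepsilon/2},\ n^{2\kappa/3}e^{-2\varepsilon/3}\big\}\Big),$$
where $\kappa=3/2$ for $m=1$ and $\kappa=1$ for $m\ge2$. The central error is therefore attainable, up to a constant factor, exactly when $\varepsilon\le(3m-\frac32)\log n+O(1)$. For $m\ge2$, interaction does not improve the rate.

## 1 Introduction

In the shuffle model [CSU+19, EFM+19] of differential privacy (DP) [DMNS06], each of $n$ parties encodes its input as a few messages. The analyst receives all the messages but is not told who sent which. We call this multiset the *view* and denote it by $V(x)$.

**Definition 1.** A protocol is $(\varepsilon,\delta)$-shuffle-DP if $\Pr[V(x)\in S]\le e^\varepsilon\Pr[V(x')\in S]+\delta$ for every event $S$ and all datasets $x,x'$ that agree outside one coordinate.

We study real summation. The inputs lie in $[0,1]$, and the analyst estimates $\sum_i x_i$. For $\varepsilon\ge1$, a trusted curator achieves MSE $\Theta(e^{-2\varepsilon/3})$ with the staircase mechanism [GV14]. Harrison and Manurangsi [HM25] constructed infinitely divisible noise with the same order of error. From it they obtained, for $\varepsilon\ge2$ and $\delta<1/n$, a shuffle protocol with MSE $O(e^{-2\varepsilon/3})$ and $O((\varepsilon+\log(1/\delta))/\log n)$ messages per party.

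This message count grows as the privacy requirement is relaxed, although one message gives any desired accuracy when privacy is dropped altogether. At constant $\varepsilon$, moreover, $1+o(1)$ expected messages suffice for constant error [GKM+21]. Harrison and Manurangsi asked whether their count can be reduced, possibly by putting their noise into the protocol of [GKM+21]; see [HM25, Section 7.1].

We show that the growth with $\varepsilon$ is unavoidable, and we find how much accuracy a smaller message budget costs.

### 1.1 Related work

With exactly one message per party and constant $\varepsilon$, the optimal MSE is $\tilde\Theta(n^{1/3})$ [BBGN19a]. Constant MSE follows from the split and mix protocol of [IKOS06], as analyzed in [BBGN19b, BBGN20, GMPV20]. It also follows from the correlated noise protocol of [GKM+21], which hides the inputs among small groups of messages that sum to zero. These protocols emulate the Laplace mechanism. The closest earlier result for large $\varepsilon$ is the protocol of [HM25].

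Ghazi et al. [GMPV20] proved that *secure* summation modulo $q$ needs $\Omega(\log q/\log n)$ messages. Security asks for small statistical distance. Our problem permits likelihood ratios of $e^\varepsilon$, which for large $\varepsilon$ far exceed the modulus $q\approx n^{3/2}e^{\varepsilon/3}$ used in [HM25].

Other lower bounds guess or enumerate the subset of messages sent by one party [BHNS20, CGKM21, AFN+24]. We borrow this idea, but a direct reduction to the local model is too weak here. Guessing costs a factor of about $n^m$ in $e^\varepsilon$, and the local model admits MSE $O(ne^{-2\varepsilon/3})$ for large $\varepsilon$. Such a reduction gives at best $n^{1-2m/3}e^{-2\varepsilon/3}$, which is below the central error once $m\ge2$.

Our analysis of posterior variances under independent inputs follows [BBGN19a]. Our protocols use the noise of [HM25], zero-sum atoms as in [GKM+21], and digit decompositions as in [BBGN20]. They also let a party occasionally withhold its usual messages, a device resembling the input dropping of [GKM24].

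### 1.2 Our contributions

| Expected messages | Range of $\varepsilon\ge 1$ | Optimal MSE |
|---|---|---|
| $1+\eta$ | $\varepsilon\le\frac32\log n$ | $e^{-2\varepsilon/3}$ |
| $1+\eta$ | $\frac32\log n\le\varepsilon\le\frac{15}2\log n$ | $n^{-1/4}e^{-\varepsilon/2}$ |
| $1+\eta$ | $\varepsilon\ge\frac{15}2\log n$ | $n\,e^{-2\varepsilon/3}$ |
| $m+\eta$, $m\ge2$ | $\varepsilon\le(3m-\frac32)\log n$ | $e^{-2\varepsilon/3}$ |
| $m+\eta$, $m\ge2$ | $(3m-\frac32)\log n\le\varepsilon\le(3m+\frac52)\log n$ | $n^{1/4-m/2}e^{-\varepsilon/2}$ |
| $m+\eta$, $m\ge2$ | $\varepsilon\ge(3m+\frac52)\log n$ | $n^{2/3}e^{-2\varepsilon/3}$ |

*Table 1: Matching upper and lower bounds for one-round protocols (Theorem 12), for large $n$ and $\exp(-n^{1/10})\le\delta\le1/n$. Factors depending on the fixed parameters $m$ and $\eta\in(0,1)$ are omitted.*

In Section 3, we prove one inequality relating privacy, error and the number of messages. It gives every lower bound in Table 1. It also shows that, with fewer than about $\varepsilon/(3\log n)$ messages, the MSE exceeds the central one by a factor $\Omega(n^{2/3})$.

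In Section 4, we give protocols that match the table. They use one round, identical randomizers and no public coins. In particular, a fixed budget below two messages attains the central error up to $\varepsilon=\frac32\log n+O(1)$ and no further.

In Section 5, we return to the model of [HM25], where every party sends the same fixed number of messages. For inverse polynomial $\delta$, as $n$ and $\varepsilon/\log n$ tend to infinity, the number needed for the central error is $(1+o(1))\,\varepsilon/(3\log n)$. We also remove the term $\log(1/\delta)/\log n$ from the bound of [HM25] when $n$ is large and $\varepsilon,\log(1/\delta)\le n^{1/10}$.

## 2 Preliminaries

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\mathrm{Leb}$ is Lebesgue measure. We write $z^{j\to u}$ for the vector $z$ with coordinate $j$ replaced by $u$.

**Protocols.** Messages come from a countable set. Party $i$ sends a finite multiset $Y_i$. The view $V$ consists of the multiset union of the $Y_i$ and any public coins, and $|V|$ is its number of messages. The MSE is $\sup_x\mathbb E(\mathcal A(V(x))-\sum_ix_i)^2$, where $\mathcal A$ is the analyzer. Averaging over its coins, we may take $\mathcal A$ to be deterministic.

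A protocol has *budget* $\mu$ if $\mathbb E|V(x)|\le\mu n$ for all $x$. It is an *$m$-message protocol* if $|Y_i|=m$ always.

Our lower bounds allow different parties to run different programs. They also cover *interactive* protocols, which have finitely many rounds and show each round's shuffled output to everyone. In that case messages are tagged with their round, and $Y_i$ contains the messages of party $i$ from all rounds.

**Noise.** The law $\mathrm{DLap}(a)$ on $\mathbb Z$ has mass proportional to $e^{-a|z|}$ and variance $2e^{-a}/(1-e^{-a})^2\le2/a^2$. The sum of $n$ independent negative binomial variables $\mathrm{NB}(1/n,1-\rho)$ has the geometric law with mass $(1-\rho)\rho^g$ at $g\ge0$. The difference of two independent such geometric variables, with $\rho=e^{-a}$, is $\mathrm{DLap}(a)$.

Given an integer $k\ge2$, we always put
$$r=\lceil\sqrt n\rceil,\qquad \Delta=kr,\qquad \Lambda=1+2\log(2r).$$
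The next lemma specializes the multi-scale discrete Laplace noise and the decoder of [HM25, Sections 3.2 and 6].

**Lemma 2** (after [HM25]). There are i.i.d. integer random variables $Z_1,\dots,Z_n$, with sum $Z$, such that:

1. $\Pr[Z=z]\le ek^3\Pr[Z=z']$ whenever $|z-z'|\le\Delta$.
2. $\Pr[Z_i\ne0]\le\Lambda/n$.
3. Let $y_i\in\{0,\dots,\Delta\}$ be independent unbiased roundings of $\Delta x_i$ to an adjacent integer. If $q\ge3n\Delta$, then $\sum_ix_i$ can be estimated from $(Z+\sum_iy_i)\bmod q$ with MSE at most $6/k^2$.

*Proof.* Let $Z=\xi_0+r\sum_{j=1}^kj\,\xi_j$, where $\xi_0\sim\mathrm{DLap}(1/r)$ and $\xi_1,\dots,\xi_k\sim\mathrm{DLap}(3\log k)$ are independent. Obtain $Z_i$ by replacing each $\xi_j$ with a difference of two negative binomial shares.

For (1), write a shift in $\{0,\dots,\Delta\}$ as $rj+j'$ with $0\le j\le k$ and $0\le j'<r$. Shifting $\xi_j$ by one, if $j\geq 1$, costs a factor at most $k^3$. Shifting $\xi_0$ by $j'$ costs at most $e$. Negative shifts follow by symmetry.

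For (2), use $\Pr[\mathrm{NB}(1/n,p)\ne0]=1-p^{1/n}\le\log(1/p)/n$ and
$$2k\log\frac1{1-k^{-3}}+2\log\frac1{1-e^{-1/r}}\le\Lambda.$$

For (3), take the representative in $[-n\Delta,q-n\Delta)$, divide by $\Delta$, and clip to $[0,n]$. Put $S=Z+\sum_iy_i$. If $S$ lies in that interval, clipping can only reduce the error. Otherwise $|S/\Delta-\sum_i x_i|\ge n$. In both cases the error is at most $|S/\Delta-\sum_i x_i|$. Since $Z$ is centered and $\operatorname{Var}Z\le2r^2+2(8/7)^2r^2\le5r^2$, the MSE is at most $(5r^2+n/4)/\Delta^2\le6/k^2$. ∎

**Known protocols.** We use two results without proof.

**Theorem 3** ([GKM+21, Theorem 1], with $\varepsilon=1$). For $\delta\in(0,1/2)$, there is a one-round $(1,\delta)$-shuffle-DP protocol for real summation with MSE $O(1)$ and budget $1+O(\mathrm{polylog}(n)\log(1/\delta)/\sqrt n)$.

**Theorem 4** ([BBGN19b, Corollary 3.1]). Let $q\ge n\ge19$ and $\delta\in(0,1/2]$. Suppose that each party splits an element of $\mathbb Z_q$ into $\big\lceil\frac{2\log(1/\delta)+\log q}{\log n-1}\big\rceil+2$ uniformly random additive shares and sends them to the shuffler. Then the views on any two inputs with the same sum are within total variation distance $\delta$.

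## 3 A lower bound on the number of messages

In this section $X$ is uniform on $[0,1]^n$, the protocol is run on $X$, and $I$ is an independent uniform index in $[n]$.

**Theorem 5.** Let $m\ge0$ be an integer, $\beta\in(0,1]$ and $t=10/\beta$. Consider a possibly interactive protocol with
$$\Pr[|Y_I|\le m]\ge\beta\qquad\text{and}\qquad\mathbb E|Y_I|\le m+1.$$
Suppose that it is $(\varepsilon,\delta)$-shuffle-DP with $\delta\le\beta/4$ and has MSE at most $\sigma^2$, where $\sigma>0$. Then
$$e^{-\varepsilon}\le t^5\sigma^3\min\Big\{1,\ \frac3{n^\kappa}+\frac{4t(6tn)^m\sigma}{\sqrt n}\Big\}\tag{1}$$
with $\kappa=1$. If $m=1$ and the protocol has one round, then (1) holds with $\kappa=3/2$.

We first show that the messages of a typical party determine its input to within about $\sigma/\sqrt n$.

**Lemma 6.** If the MSE is at most $\sigma^2$, there are functions $g_j$ with $\sum_j\mathbb E(X_j-g_j(Y_j,V))^2\le\sigma^2$. For a one-round protocol, $g_j(y,v)$ depends on $v$ only through the public coins.

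*Proof.* Condition on the public coins. Let $E_j(y,v)$ be the event that party $j$ sends $y$ when it is shown the shuffler outputs recorded in $v$. This event depends only on $X_j$ and the private coins of party $j$. Put $g_j(y,v)=\mathbb E[X_j\mid E_j(y,v)]$, or $0$ if the event is null.

If $y_1,\dots,y_n$ have union $v$, induction on the rounds gives
$$\{Y_1=y_1,\dots,Y_n=y_n\}=\bigcap_jE_j(y_j,v).$$
Thus, given $Y=(Y_1,\dots,Y_n)$, the inputs are independent with means $g_j(Y_j,V)$. The estimate is a function of $Y$, so its mean squared error is at least
$$\mathbb E\operatorname{Var}\Big(\sum_jX_j\ \Big|\ Y\Big)=\sum_j\mathbb E(X_j-g_j(Y_j,V))^2.$$
Now average over the public coins. ∎

A view has only about $n^m$ subsets of size $m$, so it leaves few candidate values for each input. Say that a *repair* of a dataset changes one coordinate to a candidate value in such a way that the analyzer's answer becomes accurate.

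The proof of Theorem 5 resamples one input after the protocol has run. The answer is then badly wrong, and restoring the old input is a repair. We show that repairs are nevertheless scarce: for any other party, the value that would correct the sum is random and so is rarely a candidate. If instead the protocol is run on the resampled dataset, the same outcome requires both a large error and that an independent uniform value be one of these scarce repairs.

*Proof of Theorem 5.* Put
$$h=t\sigma,\qquad w=t\sigma/\sqrt n,\qquad N=tn(m+1),\qquad K=(6tn)^m.$$
For a view $v$ with $|v|\le N$, define the candidates of party $j$ by
$$C_j(v)=[0,1]\cap\bigcup_{y\subseteq v,\ |y|\le m}\big[g_j(y,v)-w,\ g_j(y,v)+w\big].$$
If $|v|>N$, put $C_j(v)=\emptyset$. The union has one term if $m=0$, and at most $(eN/m)^m\le K$ terms otherwise. Hence $\mathrm{Leb}\,C_j(v)\le2wK$.

For $z\in[0,1]^n$, write $\operatorname{err}(v,z)=\mathcal A(v)-\sum_jz_j$. The repairs at $j$, and their average measure, are
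$$T_j(v,z)=\{u\in C_j(v):|\operatorname{err}(v,z^{j\to u})|\le h\},\qquad W(v,z)=\frac1n\sum_j\mathrm{Leb}\,T_j(v,z).$$
Each $T_j(v,z)$ lies in an interval of length $2h$. Let $U$ be uniform on $[0,1]$ and independent of everything else. Put $X'=X^{I\to U}$ and $G=\{|\operatorname{err}(V,X)|\le h\}$. Throughout, $V$ is the view on $X$.

*(Repairs are scarce)* We claim that
$$\mathbb E\big[W(V,X')\mathbf 1_G\big]\le\omega:=h\min\{2,\ 6n^{-\kappa}+8wK\}.\tag{2}$$
The bound $2h$ is immediate. For $j\ne I$, a point $u\in C_j(V)$ belongs to $T_j(V,X')$ exactly when
$$|\operatorname{err}(V,X)+(X_I-U)+(X_j-u)|\le h.$$
Given $(V,X,I)$, this has probability at most $2h$ over $U$. By Fubini's theorem, the indices $j\ne I$ contribute at most $4hwK$ to (2). The index $j=I$ contributes at most $2h/n$. This proves (2) for $\kappa=1$.

Now suppose that $m=1$ and there is one round. On $G$, the set $T_I(V,X')$ lies within distance $2h$ of $X_I$. It can therefore meet only those intervals defining $C_I(V)$ whose centers are within $2h+w\le3h$ of $X_I$.

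The empty set and the messages of party $I$ supply at most $1+\mathbb E|Y_I|\le3$ centers in expectation. Given $I$, the public coins and the other parties' messages, all remaining centers are fixed and $X_I$ is still uniform. These supply at most $2n\cdot6h$ nearby centers in expectation. So the index $j=I$ contributes at most
$$\frac{2w(3+12nh)}n=6hn^{-3/2}+24hw\le6hn^{-3/2}+4hwK.$$
This proves (2) for $\kappa=3/2$.

*(The test)* Let $\mathcal F$ be the set of tuples $(v,x,z,i)$ such that
$$x_i\in T_i(v,z),\qquad|\operatorname{err}(v,z)|\ge1/t,\qquad W(v,z)\le t\omega.$$
Apply Definition 1 for each fixed $(x,z,i)$, and average over $(x,z,i)=(X,X',I)$. Since $(X,X',I)$ and $(X',X,I)$ have the same law,
$$\Pr[(V,X,X',I)\in\mathcal F]\le e^\varepsilon\Pr[(V,X',X,I)\in\mathcal F]+\delta.\tag{3}$$

*(The left side)* We have $(V,X,X',I)\in\mathcal F$ unless one of the following events occurs.

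- $|Y_I|>m$. This has probability at most $1-\beta$.
- $|V|>N$. This has probability at most $1/t$.
- $|X_I-g_I(Y_I,V)|>w$. By Lemma 6, this has probability at most $1/t^2$.
- $G$ fails. This has probability at most $1/t^2$.
- $|\operatorname{err}(V,X')|<1/t$. This has probability at most $2/t$ over $U$.
- $G$ holds and $W(V,X')>t\omega$. By (2), this has probability at most $1/t$.

Indeed, excluding the first three events gives $X_I\in C_I(V)$, and excluding the fourth then gives $X_I\in T_I(V,X')$. The left side of (3) is thus at least $\beta-4/t-2/t^2\ge\beta/2$.

*(The right side)* Given $(V,X)$, the probability that $U\in T_I(V,X)$ is exactly $W(V,X)$. Therefore
$$\Pr[(V,X',X,I)\in\mathcal F]\le t\omega\cdot\Pr\big[|\operatorname{err}(V,X)|\ge1/t\big]\le t^3\omega\sigma^2.$$

Now (3) gives $e^{-\varepsilon}\le(4/\beta)t^3\omega\sigma^2=0.4\,t^4\omega\sigma^2$. Substituting the value of $\omega$ proves (1). ∎

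**Corollary 7.** For $\beta\in(0,1]$, let $c_\beta=(6(10/\beta)^5)^{-2/3}$. Consider a possibly interactive $(\varepsilon,\delta)$-shuffle-DP protocol.

1. If it is an $m$-message protocol with $\delta\le1/4$ and MSE at most $c_1n^{2/3}e^{-2\varepsilon/3}$, then
$$m\ge\frac{\varepsilon}{3\log(60n)}-1.$$
2. Let $\beta<1$. If it has budget $\mu$, with $\delta\le\beta/4$ and MSE at most $c_\beta n^{2/3}e^{-2\varepsilon/3}$, then
$$\mu\ge(1-\beta)\Big(\frac{\varepsilon}{3\log(60n/\beta)}-1\Big).$$

*Proof.* In the first case take $\beta=1$. In the second take $m=\lfloor\mu/(1-\beta)\rfloor$, so that $\Pr[|Y_I|\le m]\ge\beta$ by Markov's inequality. Apply (1) with $\kappa=1$ and $\sigma^3=ne^{-\varepsilon}/(6t^5)$. It becomes
$$1\le\tfrac12+\tfrac23\,t\sigma\sqrt n\,(6tn)^m.$$
Since $t\sigma\le\frac34n^{1/3}e^{-\varepsilon/3}$, we get $e^{\varepsilon/3}\le n^{5/6}(6tn)^m\le(6tn)^{m+1}$. Both claims follow. ∎

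## 4 Order optimal MSE for a fixed message budget

Fix an integer $m\ge1$ and $\eta\in(0,1)$. Let $\kappa=3/2$ if $m=1$, and $\kappa=1$ otherwise. In this section, implied constants and the meaning of "large $n$" may depend on $m$ and $\eta$.

### 4.1 Hiding small changes that preserve the sum

Let $q=b^L$ for integers $b\ge2$ and $L\geq 1$. A *digit message* is an element $ab^j\in\mathbb Z_q$ with $1\le a<b$ and $0\le j<L$. For $u\in\mathbb Z$, let $\operatorname{dig}(u)$ be the multiset of nonzero terms in the base-$b$ expansion of $u\bmod q$. It has at most $L$ elements.

We identify multisets with their count vectors. We write $\langle v\rangle$ for the single message $v\in\mathbb Z_q$, with the convention that $\langle0\rangle$ is empty. For $0\le j<L$, define the zero-sum *atoms*
$$A_{j,a}=\langle ab^j\rangle+\langle-ab^j\rangle\qquad(1\le a<b),$$
$$A'_{j,a}=\langle ab^j\rangle+\langle-(a-1)b^j\rangle+\langle-b^j\rangle\qquad(2\le a\le b).$$
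In a *flood of rate $\lambda$*, each party independently sends at most one of these $2L(b-1)$ atoms, choosing each with probability $\lambda/n$.

**Lemma 8.** Let $D\in\mathbb N$, $\delta'\in(0,1)$ and $\lambda=7000\,b^2D^2\log(4Lb/\delta')$. Suppose that $4Lb\lambda\le n$, and let $F$ be the multiset produced by a flood of rate $\lambda$. If $Q,Q'$ are multisets of digit messages with the same sum in $\mathbb Z_q$ and $\|Q-Q'\|_1\le D$, then
$$\Pr[Q+F\in S]\le2\Pr[Q'+F\in S]+\delta'\qquad\text{for every }S.$$

The proof is in Appendix A.1.

### 4.2 A protocol with sparse decoys

A party can write its rounded input as $m$ digits in a base $B\approx\Delta^{1/m}$. When $B\gg n$, the budget cannot supply a decoy for every digit value, so we make the decoys sparse. The absence of a digit from the view would then rule out an input. To prevent this, a small fraction of the parties use the longer base-$b$ encoding, which the flood hides.

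**Proposition 9.** Let $n$ be large, $2\le k\le n^{m+1}$ and $\delta\ge\exp(-n^{1/10})$. There is a one-round $(\varepsilon,\delta)$-shuffle-DP protocol with budget $m+\eta$, MSE at most $6/k^2$, and
$$e^\varepsilon=O\big(k^3+k^4n^{1/2-m}\big).$$

*Proof.* We may assume $\delta=\exp(-n^{1/10})$. Set
$$B=\lceil(\Delta+1)^{1/m}\rceil,\qquad b=\lceil n^{1/8}\rceil,\qquad L=8(m+3),\qquad q=b^L,$$
$$p=\frac\eta{4L},\qquad\rho=\min\Big\{\frac12,\ \frac{\eta n}{8m(L+1)B}\Big\},\qquad\Gamma=\frac{ek^3}{p\rho^m},$$
$$\delta'=\frac\delta{6\Gamma},\qquad\nu=\lceil e^2\Lambda+\log(1/\delta')\rceil,\qquad D=L(m+\nu+2).$$
Take $\lambda$ from Lemma 8. For large $n$ we have $q\ge n^{m+3}\ge3n\Delta$. Since $B^m=O(k\sqrt n)$,
$$\Gamma=O\big(k^3+k^4n^{1/2-m}\big)=n^{O(1)}.$$
Hence $\log(1/\delta')$ and $D$ are $O(n^{1/10})$, and $Lb\lambda=O(n^{3/8+3/10})=o(n)$. So Lemma 8 applies.

Besides elements of $\mathbb Z_q$, the protocol uses *tagged messages* $(j,a)$ with $0\le j<m$ and $0\le a<B$. The value of $(j,a)$ is $aB^j$.

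> **Algorithm 1: randomizer of party $i$.** All random choices are independent.
>
> 1. Round $\Delta x_i$ to $y_i$ as in Lemma 2, and write $y_i=\sum_{j<m}a_jB^j$ in base $B$.
> 2. With probability $1-p$, send the $m$ tagged messages $(j,a_j)$. Otherwise, send $\operatorname{dig}(y_i)$.
> 3. For every $(j,a)$, draw $G_{i,j,a}\sim\mathrm{NB}(1/n,1-\rho)$. Send that many copies of both the decoy $(j,a)$ and the multiset $\operatorname{dig}(-aB^j)$.
> 4. Draw the share $Z_i$ of Lemma 2 and send $\operatorname{dig}(Z_i)$.
> 5. Take part in a flood of rate $\lambda$.

*(Accuracy)* The values of all messages sum to $Z+\sum_iy_i$ modulo $q$. Apply Lemma 2(3).

*(Communication)* In expectation, step 2 sends at most $m+pL=m+\eta/4$ messages. Step 3 sends at most $2\rho mB(L+1)/n\le\eta/4$. Steps 4 and 5 send at most $(L\Lambda+6Lb\lambda)/n=o(1)$.

*(Privacy)* Suppose that the datasets differ at party 1. The step 2 messages of the other parties are independent of all remaining messages and have the same law on both datasets, so we may omit them. It then suffices to compare two fixed values $y,y'\in\{0,\dots,\Delta\}$ of $y_1$.

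The remaining view is $(H,Q+F)$. Here $H$ is the histogram of tagged messages, $Q$ is the multiset of digit messages from steps 2–4, and $F$ is the flood. Denote its law by $P_y$.

The total decoy counts are independent geometric variables. They equal a given vector $g\ge0$ with probability $\pi(g)=(1-\rho)^{mB}\rho^{\|g\|_1}$. Party 1 adds either nothing, with probability $p$, or $m$ tagged messages. Thus, whatever $y$ is,
$$p\,\pi(g)\le\Pr[H=g]\le\rho^{-m}\pi(g).$$
Also, $H$ is independent of $Z$. By Lemma 2(1), the mass functions of $(H,y+Z)$ for any two values of $y$ are within a factor $\Gamma$ of each other.

We simulate the view from this pair. Put
$$Q^*=\operatorname{dig}(y+Z)+\sum_{j,a}H_{j,a}\operatorname{dig}(-aB^j),$$
and let $P_y^*$ be the law of $(H,Q^*+F)$. By post-processing, $P_y^*(S)\le\Gamma P^*_{y'}(S)$ for all $S$.

Let $s$ be the indicator that party 1 sent tagged messages in step 2. The decoys cancel in the difference
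$$Q-Q^*=(1-s)\operatorname{dig}(y)-s\sum_{j<m}\operatorname{dig}(-a_jB^j)+\sum_i\operatorname{dig}(Z_i)-\operatorname{dig}(y+Z).$$
The right side has sum zero in $\mathbb Z_q$. Its $\ell_1$ norm is at most $D$ whenever at most $\nu$ of the $Z_i$ are nonzero. By Lemma 2(2), that condition fails with probability at most
$$\Lambda^\nu/\nu!\le(e\Lambda/\nu)^\nu\le e^{-\nu}\le\delta'.$$

Condition on everything except $F$, and apply Lemma 8 in both directions. For all $y$ and $S$, this gives
$$P_y(S)\le2P^*_y(S)+2\delta'\qquad\text{and}\qquad P_y^*(S)\le2P_y(S)+2\delta'.$$
Consequently
$$P_y(S)\le4\Gamma P_{y'}(S)+(4\Gamma+2)\delta'\le4\Gamma P_{y'}(S)+\delta,$$
and we may take $e^\varepsilon=4\Gamma$. ∎

### 4.3 Randomized response for the largest ε

Proposition 9 pays a factor $1+kn^{1/2-m}$ in $e^\varepsilon$ over the central value $k^3$. Randomized response caps this factor at $O(n^\kappa)$.

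**Proposition 10.** Let $n$ be large, $k\ge2$ and $\delta\ge\exp(-n^{1/10})$. There is a one-round $(\varepsilon,\delta)$-shuffle-DP protocol with budget $m+\eta$, MSE $O(1/k^2)$, and $e^\varepsilon\le3n^\kappa k^3$.

*Proof.* To *perturb* an element of a set of size $R$, replace it by a uniform element with probability $1/(nk^2)$. The likelihood ratio between any two inputs is then at most $Rnk^2$. If all parties do this, the number $J$ of replacements satisfies $\mathbb EJ^2\le k^{-2}+k^{-4}\le2/k^2$.

For $m=1$, each party perturbs $y_i\in\{0,\dots,\Delta\}$ and sends it. The analyzer divides the sum by $\Delta$. The likelihood ratio is at most $(\Delta+1)nk^2\le3n^{3/2}k^3$. The replacements change the estimate by at most $J$, and the rounding error has variance at most $1/(4k^2)$.

For $m\ge2$, write $kx_i=a_i+f_i$ with $a_i\in\{0,\dots,k-1\}$ and $f_i\in[0,1]$. Each party perturbs and sends $a_i$, and runs the protocol of Theorem 3 on $f_i$ with a disjoint message alphabet. The analyzer adds the sum of the perturbed $a_i$ to the estimate of $\sum_if_i$, and divides by $k$. The budget is $2+o(1)$, and the MSE is at most $2\,\mathbb EJ^2+O(1/k^2)$. By composition, $e^\varepsilon\le enk^3$. ∎

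**Remark 11.** Budgets below one give no useful accuracy. In a one-round protocol with budget $\mu<1$, let $s_j$ be the probability that party $j$ is silent on a uniform input, given the public coins. Conditioned on silence, $X_j$ has density at most $1/s_j$, and hence variance at least $s_j^2/12$. Since $\frac1n\sum_j\mathbb Es_j\ge1-\mu$, Lemma 6 and Jensen's inequality give MSE at least $n(1-\mu)^3/12$.

### 4.4 The trade-off

**Theorem 12.** Fix an integer $m\ge1$ and $\eta\in(0,1)$. Let $n$ be large, $\varepsilon\ge1$ and $\exp(-n^{1/10})\le\delta\le1/n$. The infimum of the MSE over one-round $(\varepsilon,\delta)$-shuffle-DP protocols with budget $m+\eta$ is
$$\Theta\Big(e^{-2\varepsilon/3}+\min\big\{n^{1/4-m/2}e^{-\varepsilon/2},\ n^{2\kappa/3}e^{-2\varepsilon/3}\big\}\Big).$$
For $m\ge2$, the same holds for interactive protocols.

*Proof.* *(Lower bound)* By Markov's inequality, Theorem 5 applies with $\beta=(1-\eta)/(m+1)$, and $\delta\le\beta/4$ for large $n$. The first term of the minimum in (1) gives $\sigma^3=\Omega(e^{-\varepsilon})$. The second gives
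$$\sigma^3=\Omega(n^\kappa e^{-\varepsilon})\qquad\text{or}\qquad\sigma^4=\Omega(n^{1/2-m}e^{-\varepsilon}).$$
Together these are the claimed bound.

*(Upper bound)* Let $\varepsilon_1=(3m-\frac32+4\kappa)\log n$. The minimum in the statement equals its first term for $\varepsilon\le\varepsilon_1$ and its second term for $\varepsilon\ge\varepsilon_1$.

For $\varepsilon\ge\varepsilon_1$, use Proposition 10 with $k=\lfloor(e^\varepsilon/(3n^\kappa))^{1/3}\rfloor\ge2$.

For $\varepsilon\le\varepsilon_1$, let
$$k=\Big\lfloor c\min\big\{e^{\varepsilon/3},\ e^{\varepsilon/4}n^{m/4-1/8}\big\}\Big\rfloor,$$
where $c=c(m,\eta)\le1$ is small enough that the privacy parameter in Proposition 9 is at most $\varepsilon$. Then $k\le n^{m-1/2+\kappa}\le n^{m+1}$. If $k\ge2$, Proposition 9 gives MSE $O(e^{-2\varepsilon/3}+n^{1/4-m/2}e^{-\varepsilon/2})$. If $k<2$, then $\varepsilon=O(1)$ and Theorem 3 suffices. ∎

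The rate in Theorem 12 is $O(e^{-2\varepsilon/3})$ exactly when $\varepsilon\le(3m-\frac32)\log n+O(1)$. Together with Remark 11, this identifies the number of messages needed.

**Corollary 13.** Fix $a>0$, and let $\varepsilon=a\log n$ and $\exp(-n^{1/10})\le\delta\le1/n$. The infimum of the constant budgets with which one-round protocols attain MSE $O(e^{-2\varepsilon/3})$ as $n\to\infty$ is $\lceil a/3+1/2\rceil$.

## 5 Protocols with an exact number of messages

We now require every party to send the same fixed number of messages, as in [HM25].

**Theorem 14.** Let $\varepsilon\ge5$ and $\delta\in(0,1/2]$. There is a one-round $(\varepsilon,\delta)$-shuffle-DP $m$-message protocol with MSE $O(e^{-2\varepsilon/3})$ in each of the following cases. All implied constants are absolute.

1. For $n\ge19$, with $m\le\dfrac{\varepsilon/3+2\log(1/\delta)}{\log n-1}+O(1)$.
2. For large $n$ and $\varepsilon,\log(1/\delta)\le n^{1/10}$, with $m=O(1+\varepsilon/\log n)$.

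*Proof.* (1) This is the protocol of [HM25], analyzed without the loss of a factor $1+e^\varepsilon$ in $\delta$. Take $k=\lfloor e^{(\varepsilon-1)/3}\rfloor\ge2$ and $q=3n\Delta\le6n^{3/2}e^{\varepsilon/3}$. Apply Theorem 4 to the values $(y_i+Z_i)\bmod q$. The message count follows, and Lemma 2(3) gives the accuracy.

For neighboring datasets, let $\pi,\pi'$ be the laws of the noisy sum in $\mathbb Z_q$. Let $P_s,P_s'$ be the laws of the view given that this sum is $s$. Lemma 2(1) gives $\pi\le e^\varepsilon\pi'$. Both $P_s$ and $P'_s$ are mixtures of views on inputs with sum $s$, so they are within total variation distance $\delta$. Hence
$$\sum_s\pi(s)P_s(S)\le\sum_s\pi(s)P'_s(S)+\delta\le e^\varepsilon\sum_s\pi'(s)P'_s(S)+\delta.$$

(2) Run Algorithm 1 with $p=1$ and without step 3. Take $k=\lfloor(e^{\varepsilon-1}/4)^{1/3}\rfloor\ge2$ and $b=\lceil n^{1/8}\rceil$. Let $L$ be the least integer with $b^L\ge3n\Delta$, so that $L=O(1+\varepsilon/\log n)$. Put $\Gamma=ek^3$, define $\delta'$ and $\nu$ as in Proposition 9, and put $D=L(\nu+2)$.

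Each of $L$, $\nu$ and $\log(4Lb/\delta')$ is $O(n^{1/10})$. Thus $Lb\lambda=O(n^{3/8+6/10})=o(n)$, and Lemma 8 applies. The histogram $H$ is now empty, so the privacy proof of Proposition 9 holds with this $\Gamma$, and $4\Gamma\le e^\varepsilon$.

Every party sends at most $2L+3$ messages, and pads to that number with blanks. The total number of blanks is determined by the rest of the view, so padding preserves privacy. ∎

Combining Theorem 14(1) with Corollary 7(1) gives the leading constant.

**Corollary 15.** Let $\delta=n^{-\Theta(1)}$, and let $n$ and $\varepsilon/\log n$ tend to infinity. To attain MSE $O(e^{-2\varepsilon/3})$ under $(\varepsilon,\delta)$-shuffle-DP, $(1+o(1))\,\varepsilon/(3\log n)$ messages per party are necessary and sufficient, with or without interaction.

## 6 Conclusion

The term $\varepsilon/\log n$ in the message bound of [HM25] can be improved only by a constant factor. The central error requires each input to be reported at one of about $\sqrt n\,e^{\varepsilon/3}$ levels, whereas $m$ shuffled messages conceal a report among only about $n^m$ candidates. Theorem 12 gives the cost of any shortfall: the error first decays at the slower rate $e^{-\varepsilon/2}$, and then stays a fixed power of $n$ above the central error.

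Our results are asymptotic. The constants are large, and the obstruction begins only at $\varepsilon\approx\frac32\log n$.

### 6.1 Open questions

- What is the optimal error with exactly $m$ messages, for each fixed $m$? Theorem 5 applies, but Algorithm 1 relies on a few parties sending more.
- Can interaction improve the last phase for budget $1+\eta$? Our bounds leave the range from $n^{2/3}e^{-2\varepsilon/3}$ to $ne^{-2\varepsilon/3}$.
- What is the trade-off for $\delta=0$? The lower bounds remain valid, but Lemma 8 needs $\delta>0$.

## A Appendix

### A.1 Deferred proof of Lemma 8

We first write $Q-Q'$ as a short integer combination of atoms, and then shift the atom counts by that combination.

*(Decomposition)* For $1\le a\le b$, let $R_{j,a}=\langle ab^j\rangle-a\langle b^j\rangle$. Then $R_{j,1}=0$ and
$$R_{j,a}-R_{j,a-1}=A'_{j,a}-A_{j,a-1}-A_{j,1}\qquad(2\le a\le b).$$
So each $R_{j,a}$ is a signed sum of at most $3b$ atoms.

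Write $Q-Q'=\sum_{j,a}c_{j,a}\langle ab^j\rangle$ over $1\le a<b$, where $\sum_{j,a}|c_{j,a}|\le D$. Put
$$c_j=\sum_aa\,c_{j,a},\qquad\gamma_j=b^{-j-1}\sum_{l\le j}c_lb^l,\qquad\gamma_{-1}=0.$$
Since $\sum_{l<L}c_lb^l\equiv0\pmod{b^L}$, every carry $\gamma_j$ is an integer. Moreover,
$$c_j=b\gamma_j-\gamma_{j-1}\qquad\text{and}\qquad\sum_j|\gamma_j|\le\frac1{b-1}\sum_l|c_l|\le D.$$
As $\langle b^L\rangle$ is empty, we obtain
$$Q-Q'=\sum_{j,a}c_{j,a}R_{j,a}+\sum_jc_j\langle b^j\rangle=\sum_{j,a}c_{j,a}R_{j,a}-\sum_j\gamma_jR_{j,b}.$$
Thus $Q-Q'=\sum_\alpha d_\alpha\alpha$, where $\alpha$ ranges over the atoms and the $d_\alpha$ are integers with $\sum_\alpha|d_\alpha|\le6bD$.

Treat sending nothing as one more, empty, atom, and choose its coefficient so that $\sum_\alpha d_\alpha=0$. Then $\|d\|_1\le M:=12bD$.

*(Shifting the counts)* The vector $N=(N_\alpha)$ of atom counts is multinomial. Its means $\lambda_\alpha$ are all at least $\lambda$, because the empty atom has mean at least $n/2$.

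Call $N$ *good* if $|N_\alpha-\lambda_\alpha|\le\lambda_\alpha/(4M)$ for all $\alpha$. There are at most $2Lb$ coordinates. By the Chernoff bound, $N$ fails to be good with probability at most
$$4Lb\exp\big(-\lambda/(48M^2)\big)\le\delta'.$$

Let $N$ be good. Since $M\le\lambda/(4M)$, every integer between $N_\alpha$ and $N_\alpha+d_\alpha$ is within $\lambda_\alpha/(2M)$ of $\lambda_\alpha$. In particular, $N+d$ is a valid count vector. The multinomial mass function $f$ satisfies
$$\frac{f(N)}{f(N+d)}=\prod_\alpha\frac{(N_\alpha+d_\alpha)!}{N_\alpha!\,\lambda_\alpha^{d_\alpha}}\le\Big(1-\frac1{2M}\Big)^{-M}\le2.$$
Finally, the map $N\mapsto N+d$ is injective, and
$$Q+\sum_\alpha N_\alpha\alpha=Q'+\sum_\alpha(N_\alpha+d_\alpha)\alpha.$$
Summing over the good vectors $N$ for which this multiset lies in $S$ proves the lemma. ∎
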